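# The Multi-period Difference-in-Differences Estimator Is a Convex Combination of at Most Four Nonnegatively Weighted Two-way Fixed Effects Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Imai and Kim (2021) proved that the multi-period difference-in-differences (DiD) estimator equals a weighted two-way fixed effects (2FE) estimator in which some observations receive negative weights. We show how to remove these weights. For every binary treatment pattern in a balanced panel, the DiD estimator is a convex combination of at most four 2FE estimators with nonnegative weights. Each component is itself a causal estimator under unit-level parallel trends, and for such components four cannot be lowered to three. One regression suffices if no unit changes treatment status more than once, and in that case the result extends to averages of long-difference estimators without covariates. For an arbitrary pattern, the least number of negative weights in a single regression is the least number of observations meeting all cycles of an explicit directed graph. We obtain its exact limiting share when treatments follow independent and identically distributed stationary Markov chains and both panel dimensions grow.

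*Keywords:* difference-in-differences, negative weights, panel data, staggered adoption, weighted least squares

## 1 Introduction

With two groups and two periods, the two-way fixed effects (2FE) regression reproduces the difference-in-differences (DiD) estimator. Theorem 1 of Imai and Kim (2021) carries this identity to any number of periods and any binary treatment pattern, at the price of regression weights that can be negative. The authors regard such weights as invalid. Their theorem, however, exhibits only one of many weightings that give the same estimator. It does not settle whether negative weights are needed.

We answer this question with three results for balanced panels.

1. For every treatment pattern, the DiD estimator is a convex combination of at most four nonnegatively weighted 2FE estimators. Four is optimal if each component must be a causal estimator under unit-level parallel trends (Theorem 1).
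2. One nonnegatively weighted regression suffices under staggered adoption. More generally, it suffices if each unit has at most one control spell and no spell lies strictly inside another. The weights have a closed form, which also covers the post-treatment averages of Callaway and Sant'Anna (2021) without covariates (Theorem 2).
3. For a single regression, we characterize where negative weights must be placed (Proposition 1), and we find their least possible share in large panels with stationary Markov treatments (Theorem 3).

Several regression representations of DiD estimators already avoid negative observation weights by changing the specification. Sun and Abraham (2021) and Wooldridge (2025) give each cohort and period its own treatment coefficient. Bhowal (2026) reviews these equivalences and notes that the not-yet-treated estimator of Callaway and Sant'Anna falls outside them. Local projections replace the outcome by its differences (Dube et al. 2025). Stacked regressions, the closest precedent for Theorem 1, use a separate set of fixed effects for each adoption date (Cengiz et al. 2019; Wing, Freedman, and Hollingsworth 2024). With $T$ periods this requires up to $T-1$ sets. We need at most four, and only one under staggered adoption. Other work keeps the 2FE specification and chooses nonnegative weights to define new estimators, using pretreatment outcomes or an assignment model (Arkhangelsky et al. 2021, 2024). Our identities reproduce a given DiD estimator exactly in every sample.

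Throughout, "weights" are the observation weights in the least squares objective. They differ from the implicit weights on treatment effects in the unweighted regression, which are studied by de Chaisemartin and D'Haultfœuille (2020) and Goodman-Bacon (2021).

## 2 The Weighted Two-way Fixed Effects Estimator

Consider a balanced panel of $N$ units and $T$ periods, with outcomes $Y_{it}$ and treatments $X_{it}\in\{0,1\}$. Given weights $W$ that depend only on $X$, the weighted 2FE regression has the objective

$$
\sum_{i=1}^N\sum_{t=1}^T W_{it}\,(Y_{it}-\alpha_i-\gamma_t-\beta X_{it})^2. \tag{1}
$$

As in Imai and Kim (2021), zero weights are allowed. When $W\ge0$ and all minimizers share one value of $\beta$, we denote that value by $\hat\beta(W)$.

Write $\langle c,Y\rangle=\sum_{i,t}c_{it}Y_{it}$. We call the array $c$ a *contrast* if its rows and columns sum to zero and $\langle c,X\rangle=1$. Real weights $W$ *represent* a contrast $c$ if there are numbers $\lambda,a_i,b_t$ such that

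$$
c_{it}=W_{it}R_{it},\qquad R_{it}=\lambda X_{it}+a_i-b_t,\qquad\text{for all }i,t. \tag{2}
$$

The following standard least squares fact justifies this definition.

**LEMMA 1 (Representation of a Contrast).** *Let $c$ be a contrast. If $W$ represents $c$, then every solution of the normal equations of (1) has $\beta=\langle c,Y\rangle$. Conversely, if for every $Y$ these equations are solvable and force $\beta=\langle c,Y\rangle$, then $W$ represents $c$. In particular, for $W\ge0$, we have $\hat\beta(W)=\langle c,Y\rangle$ for all $Y$ if and only if $W$ represents $c$.*

Appendix A contains the proof.

With negative weights, (1) may have no minimum, and Imai and Kim state their theorem for a regression on residualized variables. Every representation with $\lambda>0$ yields an identity of that kind. Let $\tilde X=R/\lambda$, whose $W$-weighted row and column sums vanish, and let $\tilde Y$ be $Y$ minus any unit and time terms. Then $\sum W_{it}\tilde X_{it}^2=1/\lambda>0$ and $\sum W_{it}\tilde X_{it}\tilde Y_{it}=\langle c,Y\rangle/\lambda$. Hence $\langle c,Y\rangle$ uniquely minimizes $\sum W_{it}(\tilde Y_{it}-\beta\tilde X_{it})^2$.

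All our constructions have $\lambda>0$, while our lower bounds allow any $\lambda$. In applying our weights, the fixed effects should be fitted as in (1), since a single round of weighted demeaning does not generally remove them.

## 3 Negative Weights and Placebo Cycles

Equation (2) shows that a weight is negative when $c_{it}$ and $R_{it}$ have opposite signs, so our problem is one of matching signs. Related geometric descriptions of positively weighted least squares appear in Ben-Tal and Teboulle (1990) and Hanke and Neumann (1993). We also use the familiar view of two-way contrasts as flows on a bipartite graph (e.g., Chen, Xi, and Yu 2024; Halkiewicz 2026).

The *control graph* of $c$ has one vertex for each unit and one for each period. A control observation $(i,t)$, meaning one with $X_{it}=0$, contributes the arc $t\to i$ if $c_{it}>0$ and the arc $i\to t$ if $c_{it}<0$. The alternating sum of outcomes around a directed cycle cancels the unit and time effects and involves no treated observation. We therefore call such a cycle a *placebo cycle*. Let $\nu(c)$ be the least size of a set of observations that meets every placebo cycle.

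**PROPOSITION 1 (Where Negative Weights Are Needed).** *Let $c$ be a contrast that is nonnegative on treated observations, and let $S$ be a set of observations. Some representation of $c$ is nonnegative outside $S$ if and only if $S$ meets every placebo cycle. Consequently, the least number of negative weights in a representation of $c$ is $\nu(c)$.*

Appendix A contains the proof, which constructs the weights. In particular, such a contrast comes from one nonnegatively weighted 2FE regression exactly when its control graph is acyclic.

## 4 The Difference-in-Differences Design

### 4.1 The Multi-period Estimator

For $t\ge2$, call unit $i$ a *switcher* at $t$ if $(X_{i,t-1},X_{it})=(0,1)$, and a *stayer* at $t$ if $(X_{i,t-1},X_{it})=(0,0)$. Let $n_t$ and $m_t$ count the switchers and stayers. Period $t$ is *active* if $n_tm_t>0$. Let $n$ be the sum of $n_t$ over active periods. Like Imai and Kim, we assume $n>0$.

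In an active period, put $h_t=n_t/m_t$, and let $d_{it}=1$ for switchers and $d_{it}=-h_t$ for stayers. Set all other values of $h_t$ and $d_{it}$ to zero, including those at $t=1$ and $t=T+1$. The multi-period DiD estimator is

$$
\hat\tau=\frac1n\sum_{t=2}^T\sum_{i=1}^N d_{it}(Y_{it}-Y_{i,t-1})=\langle c^{\rm DiD},Y\rangle,
\qquad c^{\rm DiD}_{it}=\frac{d_{it}-d_{i,t+1}}n. \tag{3}
$$

The array $c^{\rm DiD}$ is a contrast and is nonnegative on treated observations, so Proposition 1 applies to it. In this notation, the weights of Imai and Kim are

$$
W^{\rm IK}_{it}=n(2X_{it}-1)\,c^{\rm DiD}_{it}.
$$

They correspond to the choice $R_{it}=(2X_{it}-1)/n$, and they are negative at every control observation with a positive coefficient.

When we split $\hat\tau$ into components, each should retain a causal meaning. The following assumption serves only to specify that meaning. The algebraic identities do not require it.

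**ASSUMPTION 1 (Unit-level Parallel Trends).** *We observe $Y_{it}=Y_{it}(X_{it})$, and for each $t\ge2$, the value of $E[Y_{it}(0)-Y_{i,t-1}(0)\mid X]$ is the same for all units with $X_{i,t-1}=0$.*

Call an estimator *DiD-type* if it equals $\sum_{t\ge2}\sum_i e_{it}(Y_{it}-Y_{i,t-1})$, where

- $e_{it}=0$ whenever $X_{i,t-1}=1$;
- $\sum_i e_{it}=0$ for each $t$; and
- the entries belonging to switchers are nonnegative and sum to one over the whole panel.

These are exactly the linear estimators that Assumption 1 makes conditionally unbiased for a convex average of unrestricted treatment effects. To see this, note that unrestricted initial levels force the first-difference form. Unrestricted trends after a treated period force the first condition, and the unknown common trend forces the second. The conditional expectation is then $\sum e_{it}E[Y_{it}(1)-Y_{it}(0)\mid X]$, summed over switchers, which gives the third.

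### 4.2 Equivalence to at Most Four Regressions with Nonnegative Weights

Our main result covers the same treatment patterns as the theorem of Imai and Kim.

**THEOREM 1 (Four Regressions with Nonnegative Weights).**

*(a) For every binary $X$ with $n>0$, there are $K\le4$ arrays $W^1,\dots,W^K\ge0$ and positive numbers $\rho_1,\dots,\rho_K$ summing to one, all depending only on $X$, such that*

$$
\hat\tau=\sum_{k=1}^K\rho_k\,\hat\beta(W^k)\qquad\text{for all }Y,
$$

*and each $\hat\beta(W^k)$ is DiD-type. Moreover, $\hat\tau$ is the treatment coefficient of one nonnegatively weighted regression on $K$ stacked copies of the panel, each with its own unit and time effects.*

*(b) There is a treatment pattern for which $\hat\tau$ is not a convex combination of three or fewer DiD-type estimators of the form $\hat\beta(W)$ with $W\ge0$.*

Appendix B contains the proof. The construction lists the units in an arbitrary order and divides each period's comparison at a weighted median. In one part all switchers precede all stayers, and in the other the order is reversed. Separating odd from even periods then leaves four groups of comparisons, none of which contains a placebo cycle. The number of regressions does not grow with $N$, $T$, or the number of treatment reversals.

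### 4.3 Equivalence to a Single Regression with Nonnegative Weights

Say that $X$ has *non-nested spells* if two conditions hold:

- the control periods of each unit form an interval $[l_i,u_i]$, unless the unit is always treated; and
- no two units satisfy both $l_i<l_j$ and $u_j<u_i$.

This includes staggered adoption, where every control spell begins in period 1. It also includes every pattern in which each unit changes status at most once, in either direction.

For these patterns we can treat effects at all horizons. For $2\le g\le t\le T$, let $A_g=\{i:u_i=g-1\}$ and $C_{gt}=\{i:l_i\le g-1,\ u_i\ge t\}$. Define

$$
\hat\tau_\omega=\sum_{g\le t}\omega_{gt}\left\{\frac1{|A_g|}\sum_{i\in A_g}(Y_{it}-Y_{i,g-1})-\frac1{|C_{gt}|}\sum_{i\in C_{gt}}(Y_{it}-Y_{i,g-1})\right\}. \tag{4}
$$

The sum runs over pairs for which both sets are nonempty. The $\omega_{gt}$ are nonnegative, sum to one, and depend only on $X$. Taking $\omega_{gg}=n_g/n$ in active periods gives $\hat\tau$. Under staggered adoption, (4) is a general convex average of the post-treatment estimators of Callaway and Sant'Anna (2021) with not-yet-treated controls and no covariates.

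**THEOREM 2 (One Regression with Nonnegative Weights).** *Suppose that $X$ has non-nested spells, and write $\hat\tau_\omega=\langle c,Y\rangle$. Let $z_i=l_i+u_i$, with $z_i=1$ for always-treated units, and define*

$$
\theta_t=\tfrac12+\max\{z_j:X_{jt}=0,\ c_{jt}\le0\},\qquad
W_{it}=\frac{c_{it}}{2T X_{it}+z_i-\theta_t}, \tag{5}
$$

*where the maximum of the empty set is zero. Then $W\ge0$ and $\hat\tau_\omega=\hat\beta(W)$ for all $Y$. Under staggered adoption with at least one never-treated unit, the same holds when every $C_{gt}$ is replaced by the set of never-treated units.*

Appendix C contains the proof. The regression uses the original outcomes, one set of unit and time effects, and one treatment coefficient. As an example, take

$$
X=\begin{pmatrix}0&1&1\\0&0&1\\0&0&0\end{pmatrix},\qquad
W^{\rm IK}=\begin{pmatrix}1&1&0\\-\frac12&\frac32&1\\-\frac12&-\frac12&1\end{pmatrix},\qquad
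W=\frac1{18}\begin{pmatrix}18&2&0\\9&27&2\\3&9&18\end{pmatrix},
$$

where rows are units and $W$ is given by (5). Both arrays represent $\hat\tau$, so none of the three negative weights in $W^{\rm IK}$ is needed.

### 4.4 When a Single Regression Requires Negative Weights

If $T\le3$, one nonnegatively weighted regression gives $\hat\tau$ for every pattern. Indeed, control observations have nonpositive coefficients in period $T$, so no placebo cycle visits that period. A cycle would therefore use only periods 1 and 2, and its units would be untreated in both. Such units have $nc^{\rm DiD}_{i1}=h_2\ge0$, so none has an arc into period 1.

The conclusion fails at $T=4$. For

$$
X=\begin{pmatrix}0&1&0&0\\0&0&0&1\end{pmatrix},\qquad
c^{\rm DiD}=\frac12\begin{pmatrix}-1&1&1&-1\\1&-1&-1&1\end{pmatrix},
$$

the four observations in periods 1 and 3 form a placebo cycle. The next result measures this obstruction when reversals are frequent.

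**THEOREM 3 (The Least Share of Negative Weights).** *Let the rows of $X$ be independent stationary Markov chains with fixed transition probabilities $\Pr(0\to1)=p\in(0,1)$ and $\Pr(1\to0)=r\in(0,1)$. Let $N_0$ be the number of control observations. As $N,T\to\infty$ at any relative rate,*

$$
\frac{\nu(c^{\rm DiD})}{N_0}\to\frac{1-\max(p,1-p)^2}{2},
\qquad
\frac{\#\{(i,t):W^{\rm IK}_{it}<0\}}{N_0}\to\frac{1-p^2}{2}
$$

*in probability.*

Appendix D contains the proof. In this model, the weights of Imai and Kim attain the least limiting share exactly when $p\ge1/2$. At $p=0.1$ they are negative for 49.5% of the control observations, whereas the best single regression needs 9.5%. The regressions of Theorem 1 need none.

## 5 Concluding Remarks

Negative weights in a 2FE representation of the multi-period DiD estimator are forced by placebo cycles and by nothing else. Staggered adoption produces no such cycles, and in any other balanced binary design they can be removed by splitting the estimator into at most four parts. The warning of Imai and Kim about the *unweighted* regression is unaffected.

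Our identities concern point estimates and do not justify the default standard errors of the weighted regressions. We have not treated covariate adjustment. We also leave open whether fewer than four regressions can always be used if the components need not be DiD-type.

## Appendix A. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Let $\varepsilon_{it}=Y_{it}-\alpha_i-\gamma_t-\beta X_{it}$. The normal equations say that the array $(W_{it}\varepsilon_{it})$ is orthogonal to $X$ and to all unit and time indicators. It is therefore orthogonal to $R$. Under (2), this gives $0=\langle c,\varepsilon\rangle=\langle c,Y\rangle-\beta$.

For the converse, let $Z$ be the design matrix of (1) and put $M=Z^\top\operatorname{diag}(W)Z$. The normal equations are $M\eta=Z^\top\operatorname{diag}(W)Y$. Taking $Y=0$ shows that every null vector of $M$ has zero $\beta$-coordinate. Since $M$ is symmetric, the coordinate vector for $\beta$ equals $Mv$ for some $v$. Thus, for every $Y$,

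$$
\langle c,Y\rangle=\beta=v^\top M\eta=(Zv)^\top\operatorname{diag}(W)Y.
$$

This is (2) with $R=Zv$. Finally, if $W\ge0$, the normal equations are always solvable and their solutions are the minimizers of (1). ∎

*Proof of Proposition 1.* Suppose that (2) holds. Label unit $i$ by $a_i$ and period $t$ by $b_t$. On a control observation with $c_{it}\ne0$ and $W_{it}\ge0$, the difference $a_i-b_t$ has the sign of $c_{it}$. The label therefore increases strictly along the corresponding arc. Labels cannot increase all the way around a cycle, so every placebo cycle contains a negative weight. This proves necessity.

Conversely, suppose that $S$ meets every placebo cycle. Deleting its arcs leaves an acyclic graph. Number the vertices $1,\dots,N+T$ so that each remaining arc points to a larger number. Use these numbers as the $a_i$ and $b_t$, and take $\lambda=N+T$. Then $R$ is nowhere zero and is positive on treated observations. It has the sign of $c_{it}$ on control observations outside $S$ with $c_{it}\ne0$. Hence $W_{it}=c_{it}/R_{it}$ represents $c$ and is nonnegative outside $S$. ∎

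## Appendix B. Proof of Theorem 1

### Part (a)

*Step 1: splitting one period.* Fix an active period $t$, so that $\sum_i|d_{it}|=2n_t$. Let $j$ be the smallest index with $\sum_{i\le j}|d_{it}|\ge n_t$. Put $f_i=1$ for $i<j$ and $f_i=0$ for $i>j$, and choose $f_j\in(0,1]$ so that $\sum_i f_i|d_{it}|=n_t$. Define

$$
d^\uparrow_{it}=\begin{cases}f_i\,d_{it}&\text{if }d_{it}>0,\\(1-f_i)\,d_{it}&\text{otherwise,}\end{cases}
\qquad d^\downarrow_{it}=d_{it}-d^\uparrow_{it}.
$$

Both vectors are nonnegative on switchers, nonpositive on stayers, and zero elsewhere. Moreover,

$$
\sum_i d^\uparrow_{it}=\sum_i f_i|d_{it}|-m_th_t=0,
$$

and hence $\sum_i d^\downarrow_{it}=0$ as well.

The positive entries of $d^\uparrow_{\cdot t}$ have indices at most $j$, and its negative entries have indices at least $j$. Put $s_t=j+\frac12$ if $j$ is a switcher and $s_t=j-\frac12$ otherwise. Then

$$
d^\uparrow_{it}>0\ \Rightarrow\ i<s_t,\qquad d^\uparrow_{it}<0\ \Rightarrow\ i>s_t. \tag{6}
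$$

The vector $d^\downarrow_{\cdot t}$ has the same property, with its own half-integer threshold, after the units are relabeled by $i\mapsto N+1-i$. In inactive periods, set both vectors to zero.

*Step 2: the four components.* Restrict each of $d^\uparrow$ and $d^\downarrow$ to odd $t$ and to even $t$. This gives four arrays $d^k$ that sum to $d$. Let $M_k$ be the sum of the positive entries of $d^k$, so that $\sum_kM_k=n$. If $M_k=0$, then $d^k=0$ and we discard it. Otherwise put

$$
\rho_k=M_k/n,\qquad c^k_{it}=(d^k_{it}-d^k_{i,t+1})/M_k.
$$

Each $c^k$ is the contrast of a DiD-type estimator, and $\sum_k\rho_kc^k=c^{\rm DiD}$.

*Step 3: the weights.* Consider a component obtained from $d^\uparrow$. The other case follows by relabeling. As $t$ runs over the active periods of the chosen parity, the pairs $\{t-1,t\}$ are disjoint. On such a pair,

$$
c^k_{i,t-1}=-d^\uparrow_{it}/M_k,\qquad c^k_{it}=d^\uparrow_{it}/M_k,
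$$

and $c^k$ vanishes in all other periods.

Take $\lambda=N$ and $a_i=i$. Set $b_{t-1}=s_t$ in the first period of each pair, and set $b_s=N+\frac12$ in every other period $s$. Every entry of $R$ is a half-integer and so is nonzero. For a unit with $d^\uparrow_{it}\ne0$, the signs are as follows.

| Observation | Sign of $c^k$ | Value of $R$ |
|---|---|---|
| Switcher, period $t-1$ | $-$ | $i-s_t<0$, by (6) |
| Stayer, period $t-1$ | $+$ | $i-s_t>0$, by (6) |
| Switcher, period $t$ | $+$ | $i-\frac12>0$ |
| Stayer, period $t$ | $-$ | $i-N-\frac12<0$ |

Thus $W^k_{it}=c^k_{it}/R_{it}\ge0$, and Lemma 1 gives $\hat\beta(W^k)=\langle c^k,Y\rangle$.

For the stacked regression, give copy $k$ the weights $\rho_kW^k$. All components use the same $\lambda$, so the stacked array $R$ lies in the span of the stacked regressors. The normal equations then imply $\sum_k\rho_k(\langle c^k,Y\rangle-\beta)=0$, that is, $\beta=\hat\tau$.

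### Part (b)

*Step 1: the pattern.* Take $N=82$. For every ordered quadruple $(i_1,i_2,i_3,i_4)$ of distinct units, append a block of four periods. All other units are treated throughout the block, and the rows of $i_1,\dots,i_4$ are given by the left-hand matrix below:

$$
\begin{pmatrix}0&1&1&1\\1&0&1&1\\1&0&0&1\\0&0&0&1\end{pmatrix},\qquad
\begin{pmatrix}-x&x&0&0\\0&-(y+z)&y+z&0\\0&y&-y&0\\x&z-x&-z&0\end{pmatrix}. \tag{7}
$$

On this block, a positive multiple of a DiD-type estimator has coefficients given by the right-hand matrix, with $x\ge0$ and $y+z\ge0$. To verify this, consider its first-difference coefficients $e$.

- In the first period they vanish, because the preceding period, if any, is fully treated.
- In the second period they are $x,-x$ on $i_1,i_4$.
- In the third period they are $y+z,-y,-z$ on $i_2,i_3,i_4$.
- In the fourth period they vanish, because there are no stayers, so they are nonnegative with sum zero.

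For $n\hat\tau$, we have $(x,y,z)=(1,\frac12,\frac12)$.

*Step 2: choosing a block.* Suppose that $\hat\tau=\sum_{k=1}^3\rho_k\hat\beta(W^k)$, with $\rho_k>0$, $W^k\ge0$, and DiD-type components. Components may be repeated, so this covers shorter combinations too. By Lemma 1, each component has a representation (2). Order the units by their values $a^k_i$, breaking ties arbitrarily, and call this order $\prec_k$. Equation (2) implies

$$
X_{it}=X_{jt}=0\ \text{ and }\ c^k_{it}<0<c^k_{jt}\quad\Longrightarrow\quad i\prec_k j. \tag{8}
$$

By the theorem of Erdős and Szekeres (1935), every sequence of $(\ell-1)^2+1$ distinct numbers has a monotone subsequence of length $\ell$. Since $82=9^2+1$, there are ten units on which $\prec_2$ equals $\prec_1$ or its reverse. Since $10=3^2+1$, there are four among these on which the same holds for $\prec_3$. Two of the three orders therefore coincide on these four units.

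Name the four units so that $i_1\succ i_2\succ i_3\succ i_4$ in those two orders, and consider the block of this quadruple. The remaining order is either decreasing in the same way or increasing. Let $(x,y,z)$ now denote the parameters of $n\rho_kc^k$ in (7). Across the three components, these parameters sum to $(1,\frac12,\frac12)$.

*Step 3: the contradiction.* Apply (8) to a component whose order is decreasing.

- If $x>0$, the first column gives $i_1\prec i_4$. Hence $x=0$.
- If $y+z>0$, the second column gives $i_2\prec i_3$ or $i_2\prec i_4$. Hence $z=-y$.
- If $y<0$, the second column gives $i_3\prec i_4$. If $y>0$, the third column gives the same. Hence $y=z=0$.

Every decreasing component thus vanishes on the block. The remaining component must be increasing and must have $(x,y,z)=(1,\frac12,\frac12)$. In its second column, $i_4$ has coefficient $-\frac12$ and $i_3$ has coefficient $\frac12$. By (8), $i_4\prec i_3$, which contradicts the increasing order. ∎

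## Appendix C. Proof of Theorem 2

Units in $A_g$ are untreated in period $g-1$ and treated from $g$ on. Units in $C_{gt}$ are untreated in periods $g-1$ and $t$. Hence $c$ is a contrast and is nonnegative on treated observations.

We first claim that, for units with control spells, $z_i\le z_j$ implies $l_i\le l_j$ and $u_i\le u_j$. If $l_i>l_j$, then $z_i\le z_j$ forces $u_i<u_j$. If $u_i>u_j$, it forces $l_i<l_j$. In either case one spell lies strictly inside the other, which is excluded.

For a control observation $(i,s)$, collecting terms in (4) gives

$$
c_{is}=\sum_{t=s+1}^{u_i}\frac{\omega_{s+1,t}}{|C_{s+1,t}|}
-\sum_{g=l_i+1}^{s}\frac{\omega_{gs}}{|C_{gs}|}
-\mathbf 1\{u_i=s\}\sum_{t=s+1}^{T}\frac{\omega_{s+1,t}}{|A_{s+1}|},
$$

where pairs absent from (4) are omitted. On the range $l_i\le s\le u_i$, each of the three signed terms is nondecreasing in $l_i$ and in $u_i$. Together with the claim, this shows that two control observations in the same period satisfy

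$$
c_{js}\le0<c_{is}\quad\Longrightarrow\quad z_j<z_i. \tag{9}
$$

Property (9) also holds under staggered adoption with never-treated controls. In that case, the control observations of eventually treated units have nonpositive coefficients. The never-treated units have identical coefficients, and they alone attain the largest value $z_i=T+1$.

The $z_i$ are positive integers. By (9), a control observation therefore has $z_i>\theta_t$ if $c_{it}>0$, and $z_i<\theta_t$ if $c_{it}\le0$. On a treated observation, the denominator in (5) is at least $2T+1-(2T+\frac12)>0$. Thus $W$ is well defined and nonnegative. It satisfies (2) with $\lambda=2T$, $a_i=z_i$, and $b_t=\theta_t$, and Lemma 1 completes the proof. ∎

## Appendix D. Proof of Theorem 3

Write $q=1-p$, and let $\pi=r/(p+r)$ be the stationary probability of the control state. By independence across units, $N_0/(NT)\to\pi$ in probability and $\Pr(n>0)\to1$.

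Call a period $t\in\{2,\dots,T-1\}$ *rising* if $0<h_t<h_{t+1}$, and *falling* if $0<h_{t+1}<h_t$. Let $T_+$ and $T_-$ count these periods.

*Step 1: both $T_+/T$ and $T_-/T$ tend to $1/2$ in probability.* Put $\xi_{it}=(1-X_{i,t-1})(X_{it}-p)$. For each unit, these variables are bounded martingale differences in $t$, so they are uncorrelated, and each has variance $\pi pq$. When $m_t>0$,

$$
h_t-\frac pq=\frac{\sum_i\xi_{it}}{q\,m_t}.
$$

Also, $m_t/N$ tends to $\pi q$ in probability and has a law that does not depend on $t$. Take any four distinct periods, possibly depending on $N$. By the Lindeberg central limit theorem, the corresponding variables $\sqrt N(h_t-p/q)$ converge jointly to independent centered normals with a common positive variance.

Since the periods were arbitrary, $\Pr(t\text{ rising})\to\frac12$ uniformly in $t$, and $\Pr(s\text{ and }t\text{ rising})\to\frac14$ uniformly over $|s-t|\ge2$. The same holds for falling periods. Chebyshev's inequality proves the claim.

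*Step 2: three types of control observations.* In a rising or falling period, (3) gives the signs below. The last column is the unconditional probability of each type.

| $(X_{i,t-1},X_{it},X_{i,t+1})$ | Sign of $c^{\rm DiD}_{it}$ | Probability |
|---|---|---|
| $(\text{any},0,1)$ | $-$ | $\pi p$ |
| $(1,0,0)$ | $+$ | $\pi pq$ |
| $(0,0,0)$ | $+$ if rising, $-$ if falling | $\pi q^2$ |

For one type, let $B$ be the $N\times(T-2)$ matrix of its indicators minus their means. The rows are independent, the entries are bounded by one, and $\operatorname{Cov}(B_{is},B_{it})$ decays geometrically in $|s-t|$. The operator norm therefore satisfies

$$
E\|B\|^4\le\sum_{s,t}E\Big(\sum_iB_{is}B_{it}\Big)^2
\le NT^2+N^2\sum_{s,t}\operatorname{Cov}(B_{1s},B_{1t})^2=O(NT^2+N^2T).
$$

Hence $\|B\|=o_p(\sqrt{NT})$. Let $\Delta$ be the maximum of $|\sum_{i\in I,t\in J}B_{it}|$ over the three types, all sets $I$ of units, and all sets $J$ of interior periods. Each such sum is at most $\sqrt{NT}\,\|B\|$ in absolute value, so $\Delta=o_p(NT)$. Because $\Delta$ is a maximum, it also controls sets chosen after seeing $X$.

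In rising periods, the positive types have total probability $\pi q$ and the negative type has probability $\pi p$. In falling periods, the corresponding totals are $\pi pq$ and $\pi(1-pq)$. All remaining periods contain $o_p(NT)$ observations by Step 1. The number of negative entries of $W^{\rm IK}$ is therefore

$$
N\pi(qT_++pqT_-)+o_p(NT)=NT\pi\,\frac{1-p^2}2+o_p(NT).
$$

This proves the second limit.

*Step 3: the upper bound.* A placebo cycle through a period uses one positive and one negative coefficient in that period. To meet every cycle, it suffices to select in each period all control observations of one sign. Select the sign with the smaller total probability in rising and falling periods, and either sign elsewhere. Since $pq<1-pq$, this gives

$$
\nu(c^{\rm DiD})\le NH+o_p(NT),\qquad H=\pi\{\min(p,q)\,T_++pq\,T_-\}.
$$

*Step 4: the lower bound.* Fix a positive integer $L$ and any representation (2). Sort the units by $a_i$, and divide them into $L$ consecutive groups of size at most $\lceil N/L\rceil$. In each period $t$, every group except at most one falls into one of two cases.

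- All its units have $a_i>b_t$. Then each of its control observations with a negative coefficient has a negative weight.
- All its units have $a_i\le b_t$. Then each of its control observations with a positive coefficient has a negative weight.

For each group, classify the relevant periods by these two cases and by whether they are rising or falling. This yields at most four sets of the form $I\times J$, and in each we count at most two types. By Step 2, the number of negative weights is at least

$$
(N-\lceil N/L\rceil)\,H-8L\Delta.
$$

The bound holds for all representations simultaneously, so by Proposition 1 it holds for $\nu(c^{\rm DiD})$. Let $N,T\to\infty$ and then $L\to\infty$. Together with Step 3, this gives

$$
\frac{\nu(c^{\rm DiD})}{N_0}\to\frac{\min(p,q)+pq}{2}=\frac{1-\max(p,q)^2}{2}
$$

in probability. ∎
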